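# Benign Overfitting Is Equivalent to Efficiency in Average Treatment Effect Estimation with Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether regressions that fit noisy outcomes exactly can support efficient inference on the average treatment effect (ATE). In an infinite-dimensional linear model, we fit the minimum norm interpolator in each treatment group and average the difference of the predictions. This coincides with the doubly robust estimator for every choice of propensity estimate. We prove that it has the efficient influence function if and only if the covariance satisfies the benign overfitting condition of Bartlett et al. (2020). The propensity score is unknown and need not be smooth, and no penalty or sample splitting is used. We also determine the price of overfitting that is not benign. For eigenvalues $k^{-1-\nu}$ with small $\nu$, the efficiency loss is of exact order $\nu$, and we identify its leading constant on average over sample sizes. The theory covers independent sub-Gaussian covariates and invariant kernels on spheres and tori. In particular, interpolation with one fixed kernel attains Hahn's bound at every outcome smoothness above half the dimension.

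## 1 Introduction

Empirical studies of a treatment usually report an average treatment effect (ATE) with a confidence interval. When assignment depends on many covariates, the standard route to an efficient estimate is the doubly robust method. One estimates the outcome regression and the propensity score on a separate fold, and requires the product of their errors to be $o(n^{-1/2})$ (Chernozhukov et al., 2018).

Large models are often trained until they reproduce the observed outcomes exactly. Bartlett et al. (2020) identified the covariance spectra for which this is harmless in prediction. Kato and Imaizumi (2022) brought that theory to conditional treatment effects. Their risk bound for the T-learner, which interpolates each group separately, contains a term that does not vanish under selection bias. They therefore recommended weighting by the true propensity score, and judged doubly robust estimation difficult to carry out with interpolators.

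There is a further reason for doubt: benign overfitting is slow. For Gaussian covariates with eigenvalues $1/(k\log^2(k+1))$, the expected prediction risk is at least of order $1/\log n$. The product condition would then demand a propensity estimate with an almost parametric rate.

In this study, we show that neither a propensity estimate nor a prediction rate is needed. We average the T-learner over the sample and describe its error through one number, $\nu=\limsup_k k/r_k(\Sigma)$, where $r_k$ is the effective rank. Benign overfitting is the case $\nu=0$. We obtain three results.

1. The estimator is efficient if and only if $\nu=0$. This is also exactly the case in which its implicit weights converge to the inverse propensity score, projected on the model (Theorem 4.6).
2. For every spectrum, the efficiency loss is at least $c\min\{\nu,1\}$ along a subsequence (Theorem 4.5).
3. For $\nu<1/3$, the loss is at most $C\nu$. For regular spectra and homoskedastic noise, its logarithmic average over $n$ has an explicit leading term (Theorem 4.4).

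**Related work.** Averaged regression predictions are known to be efficient for series estimators with far fewer terms than observations (Imbens et al., 2005; Han and Ding, 2026). Hirshberg et al. (2019), the work closest to ours, prove efficiency for kernel ridge regression with a positive penalty; see also Kallus (2020) and Mou et al. (2023). Spiess et al. (2023) and Shen et al. (2023) study interpolators in causal problems and derive model-averaging, algebraic and Gauss–Markov properties. Han and Xu (2023) characterize the distribution of the interpolator when the dimension is proportional to $n$. We know of no earlier efficiency theorem for minimum norm interpolation with a fixed feature distribution, and of no converse. Our loss bound resembles that for matching with a fixed number of neighbors (Abadie and Imbens, 2006).

The proofs borrow three ideas. Small eigenvalues act as a ridge penalty (Bartlett et al., 2020; Tsigler and Bartlett, 2023). Control of feature norms can replace independence (Barzilai and Shamir, 2024). Ridge regression can be analyzed by exchangeability (Mourtada and Rosasco, 2022). The new tool is a comparison of the interpolator with ridge estimators, one spectral band at a time (Appendix C).

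**Notation.** $\mathbb H$ is a separable Hilbert space with inner product $x^\top x'$, and $\|v\|_A^2=v^\top Av$. A scalar added to an operator is a multiple of the identity. The symbol $\dagger$ denotes the pseudoinverse. The constants $C,c>0$ depend only on $\varphi,\underline\sigma,\bar\sigma$ below, and on $\bar\nu$ where it appears. Terms $o(1)$, and the meaning of "large $n$", may depend on the whole distribution.

## 2 Setting: Linear Regression and Estimation of the ATE

### 2.1 Average Treatment Effect

We observe $n$ independent copies $(x_i,d_i,y_i)$ of $(x,d,y_d)$. Here $x\in\mathbb H$ is a covariate, $d\in\{0,1\}$ is a treatment, and $y_1,y_0$ are potential outcomes. Their distribution does not depend on $n$. Write $D_a=\mathbf 1[d=a]$ and $e_a(x)=\mathbb P(d=a\mid x)$. The target is
$$\psi=\mathbb E[\tau^*(x)],\qquad \tau^*(x)=\mathbb E[y_1-y_0\mid x].$$

### 2.2 Linear Regression Model for Potential Outcomes

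We assume $y_a=x^\top\theta_a^*+\varepsilon_a$, with $\theta_a^*\in\mathbb H$ and $\mathbb E[\varepsilon_a\mid x]=0$. The model has an intercept: $x^\top\theta_\circ=1$ almost surely for some $\theta_\circ\in\mathbb H$. Put $\sigma_a^2(x)=\mathbb E[\varepsilon_a^2\mid x]$ and $\Sigma_a=\mathbb E[D_axx^\top]$. The map $X_a:\mathbb H\to\mathbb R^n$ has rows $D_{a,i}x_i^\top$, and $\boldsymbol y_a$ has entries $D_{a,i}y_i$.

### 2.3 Efficiency for the ATE

Let $\alpha_a$ be the projection of $1/e_a$ on the closure of $\{x\mapsto x^\top\theta\}$, for the inner product $\mathbb E[D_afg]$. It satisfies $\mathbb E[D_a\alpha_a(x)x]=\mathbb E[x]$. We call the model *complete* if the linear functions are dense, in which case $\alpha_a=1/e_a$. Define
$$\Phi=\tau^*(x)-\psi+D_1\alpha_1(x)\varepsilon_1-D_0\alpha_0(x)\varepsilon_0,\qquad V^*=\mathbb E[\Phi^2].$$

**Definition 2.1 (Efficiency).** An estimator $\hat\psi$ is *efficient* if
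$$Z_n:=\sqrt n(\hat\psi-\psi)-\frac1{\sqrt n}\sum_{i=1}^n\Phi_i=o_{\mathbb P}(1).$$

In a complete model, $\Phi$ is the efficient influence function of Hahn (1998), and
$$V^*=\operatorname{Var}\tau^*(x)+\sum_a\mathbb E[\sigma_a^2(x)/e_a(x)].$$
If the $\sigma_a^2$ are constant, $\Phi$ is the efficient influence function of the linear model (cf. Chamberlain, 1987). In these two cases, Definition 2.1 is equivalent to being regular and attaining the semiparametric bound (van der Vaart, 1998, Lemma 25.23). Otherwise it means matching the influence function of ordinary least squares.

### 2.4 Assumption

**Assumption 2.2 (Unconfoundedness and noise).** Given $x$, the pair $(y_1,y_0)$ is independent of $d$. Moreover $\sigma_a^2(x)\ge\underline\sigma^2>0$ and $\mathbb E[\varepsilon_a^4\mid x]\le\bar\sigma^4$.

**Assumption 2.3 (Overlap).** There are a probability measure $\mu$ on $\mathbb H$ and $\varphi\in(0,1)$ such that each measure $\mathbb P(x\in\cdot\,,d=a)$ has a $\mu$-density with values in $[\varphi,1/\varphi]$.

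When $\mu$ is the law of $x$, this is the usual condition $e_a\ge\varphi$. Let $\Sigma=\mathbb E_\mu[xx^\top]$ have finite trace and infinite rank. By restricting $\mathbb H$, we may take $\Sigma$ injective. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$ and its eigenvectors by $v_j$. Set $z_j=v_j^\top x/\sqrt{\lambda_j}$ and $N(s)=\#\{j:\lambda_j>s\}$.

**Assumption 2.4 (Thin shell).** There are $\eta\in(0,1)$ and a function $\Xi(x)\ge0$, with all $\mu$-moments finite, such that almost surely
$$\Big|\sum_{j\le N(s)}z_j^2-N(s)\Big|\le\Xi(x)N(s)^{1-\eta}\qquad\text{for all }s>0.$$

These assumptions hold throughout. Two families satisfy Assumption 2.4.

- **Independent coordinates.** Apart from the intercept, let the $z_j$ be independent, centered and uniformly sub-Gaussian. Rosenthal's inequality gives $\mathbb E|\sum_{j\le k}(z_j^2-1)|^p=O(k^{p/2})$. Summing over $k$ gives the assumption with $\eta=1/4$.
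- **Invariant kernels.** Let $x$ be the feature vector of a continuous kernel that is rotation invariant on a sphere or translation invariant on a torus, with all eigenvalues positive. Let $\mu$ come from the uniform distribution. The squares of an orthonormal basis of an invariant eigenspace sum to its dimension, so $\Xi=0$. The model is complete and has an intercept. Assumption 2.3 permits any covariate density bounded above and away from zero.

## 3 Estimators with Interpolation

### 3.1 The Averaged T-learner

The minimum norm interpolator in group $a$ is $\hat\theta_a=X_a^\dagger\boldsymbol y_a$. We study
$$\hat\psi=\frac1n\sum_{i=1}^nx_i^\top(\hat\theta_1-\hat\theta_0)=\frac1n\big(\hat\gamma_1^\top\boldsymbol y_1-\hat\gamma_0^\top\boldsymbol y_0\big),\qquad \hat\gamma_a=(X_a^\dagger)^\top\sum_{i=1}^nx_i .$$
The weights $\hat\gamma_a$ vanish outside group $a$ and do not involve the outcomes. We measure their error by
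$$\Delta_{a,n}=\frac1n\sum_{i=1}^n\big(\hat\gamma_{a,i}-D_{a,i}\alpha_a(x_i)\big)^2.$$

### 3.2 The Doubly Robust Estimator

The doubly robust estimator without sample splitting corrects $\hat\psi$ by the terms $D_{a,i}(y_i-x_i^\top\hat\theta_a)/\hat e_a(x_i)$. Almost surely the covariates are linearly independent (Lemma A.1), so all these residuals vanish. The doubly robust estimator therefore equals $\hat\psi$ for any positive estimates $\hat e_a$, and every result below applies to it.

## 4 Efficiency Loss Bounds and Benign Overfitting

### 4.1 Effective Rank and Related Notions

Recall the effective ranks
$$r_k=\frac{\sum_{j>k}\lambda_j}{\lambda_{k+1}},\qquad R_k=\frac{(\sum_{j>k}\lambda_j)^2}{\sum_{j>k}\lambda_j^2},$$
and let $k_n^*=\min\{k:r_k\ge b_0n\}$ for a constant $b_0>0$. For a fixed covariance, the benign overfitting condition of Bartlett et al. (2020) is
$$k_n^*/n\to0\quad\text{and}\quad n/R_{k_n^*}\to0.\tag{1}$$

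**Definition 4.1 (Tail index).** $\nu=\limsup_{k\to\infty}k/r_k\in[0,\infty]$.

**Lemma 4.2.** *For every $b_0>0$, condition (1) holds if and only if $\nu=0$.*

Eigenvalues proportional to $k^{-1-\nu}$ have index $\nu$. The eigenvalues $k^{-1}\log^{-p}(k+1)$, with $p>1$, have index $0$.

To take expectations, we discard a rare event. Let $\bar\Xi_n$ be the smallest number with $\mu(\Xi>\bar\Xi_n)\le n^{-10}$. It grows more slowly than any power of $n$. Let $\mathcal G_n$ be the event that $\max_i\Xi(x_i)\le\bar\Xi_n$ and that both groups have at least $\varphi n/2$ units. Then $\mathbb P(\mathcal G_n^c)=O(n^{-9})$. The *efficiency loss* is
$$\mathcal L_n=\mathbb E[Z_n^2\mathbf 1_{\mathcal G_n}].$$

### 4.2 Upper and Lower Bounds

**Lemma 4.3 (Basic decomposition).** *There is a function $B_n$ of $(x_i,d_i)_{i\le n}$ with $\mathbb EB_n^2\to0$ such that*
$$Z_n=B_n+\frac1{\sqrt n}\sum_{a}(2a-1)\sum_i\big(\hat\gamma_{a,i}-D_{a,i}\alpha_a(x_i)\big)\varepsilon_{a,i}.$$
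*Suppose also that $\mathcal L_n=O(1)$, and that the model is complete or the $\sigma_a^2$ are constant. Then*
$$n\,\mathbb E[(\hat\psi-\psi)^2\mathbf 1_{\mathcal G_n}]=V^*+\mathcal L_n+o(1).$$

Thus selection causes no first-order bias for any spectrum. The loss comes entirely from the variability of the weights. Put $\chi_a=\mathbb E[(1-D_a\alpha_a(x))^2]$, which equals $\mathbb E[1/e_a(x)]-1$ in a complete model.

**Theorem 4.4 (Upper bound and leading term).** *Fix $\bar\nu<1/3$ and suppose $\nu\le\bar\nu$. Then*
$$\limsup_n\mathbb E[\Delta_{a,n}\mathbf 1_{\mathcal G_n}]\le C\nu,\qquad\limsup_n\mathcal L_n\le C\nu .$$
*If moreover $k/r_k\to\nu>0$ and the $\sigma_a^2$ are constant, then*
$$\limsup_{n}\Big|\frac1{\log n}\sum_{l=n}^{n^2}\frac{\mathcal L_l}{l}-\nu\,(\sigma_1^2\chi_1+\sigma_0^2\chi_0)\Big|\le C\nu^{3/2}\log(1/\nu).\tag{2}$$

**Theorem 4.5 (Lower bound).** *Suppose $\nu\in(0,\infty]$. For infinitely many $n$,*
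$$\mathbb P\big(\Delta_{1,n}\ge c\min\{\nu,1\}\big)\ge c\quad\text{and}\quad\mathbb P\big(Z_n^2\ge c\min\{\nu,1\}\big)\ge c.$$
*In particular, $\limsup_n\mathcal L_n\ge c\min\{\nu,1\}$.*

The lower bound holds with constant probability, so it is not caused by rare samples.

### 4.3 Conditions for Efficiency

Lemma 4.2 and Theorems 4.4 and 4.5 together give the main result.

**Theorem 4.6 (Benign overfitting is equivalent to efficiency).** *Under Assumptions 2.2–2.4, the following are equivalent.*

1. *$\Sigma$ satisfies the benign overfitting condition (1).*
2. *$\Delta_{1,n}+\Delta_{0,n}\to0$ in probability.*
3. *$\hat\psi$ is efficient.*

*When they hold, $\sqrt n(\hat\psi-\psi)$ converges in distribution to $\mathcal N(0,V^*)$.*

The first statement does not involve the assignment rule. Efficiency in a randomized trial therefore implies efficiency under every selection rule with overlap, and conversely.

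### 4.4 Nonparametric Models

**Corollary 4.7 (Efficiency without tuning).** *Let the raw covariate lie in the torus $\mathbb T^q$, with a density bounded above and away from zero. Let the propensity score be measurable and bounded away from $0$ and $1$. Suppose that Assumption 2.2 holds and that both outcome regressions have Sobolev smoothness greater than $q/2$. Then interpolation with the kernel*
$$K(u,u')=\sum_{k\in\mathbb Z^q}\frac{\cos\big(2\pi k^\top(u-u')\big)}{(2+|k|)^{q}\log^2(2+|k|)}$$
*gives an estimator $\hat\psi$ that attains Hahn's bound.*

*Proof.* The ordered eigenvalues are of order $1/(j\log^2j)$, so $\nu=0$. The reproducing kernel Hilbert space contains every Sobolev space of order greater than $q/2$. Apply Theorem 4.6. ∎

Without smoothness of the propensity score, no method can lower the threshold $q/2$ (Robins et al., 2009).

The Laplace kernel on the sphere $\mathbb S^q$ illustrates the other side. Its eigenvalues are asymptotically proportional to $j^{-1-1/q}$, like those of ReLU neural tangent kernels (Bietti and Bach, 2021). Its interpolant is an inconsistent predictor (Haas et al., 2023). By Theorem 4.5, $\hat\psi$ is inefficient in every dimension. For $q\ge4$, however, $\limsup_n\mathcal L_n$ is of exact order $1/q$, with constants independent of $q$. With constant noise variances, the logarithmic average of the excess variance is
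$$\frac1q\sum_a\sigma_a^2\,\mathbb E\Big[\frac1{e_a(x)}-1\Big]+O(q^{-3/2}\log q).$$
The leading term is less than $V^*/q$.

## 5 Discussion

### 5.1 Relation to Inverse Probability Weighting

Kato and Imaizumi (2022) contrast the T-learner with a learner that is given the propensity score. In a benign complete model, Theorem 4.6 shows that the T-learner recovers the inverse propensity weights by itself. The weights ignore the outcomes. By the Cauchy–Schwarz inequality, $\hat\psi$ therefore remains consistent for arbitrary square-integrable unconfounded outcomes, even when the linear model fails.

### 5.2 Implications for Applications

Standard errors based on in-sample residuals cannot be used, because the residuals vanish. When $\nu=0$, one can instead use the batching method of Ibragimov and Müller (2010). Split the sample into a fixed number $J\ge2$ of equal blocks, and let $\hat s$ be the sample standard deviation of the block estimates. By asymptotic linearity, $\sqrt J(\hat\psi-\psi)/\hat s$ converges to Student's distribution with $J-1$ degrees of freedom.

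### 5.3 Scope

The equivalence covers every fixed spectrum, but not covariances that change with $n$. We prove no upper bound on the loss for $\nu\ge1/3$. The leading term in (2) is established only as an average over sample sizes.

## 6 Conclusion

The spectral condition that makes interpolation harmless for prediction is necessary and sufficient for the averaged T-learner to be efficient. Under overlap, selection bias does not change this condition. When it fails mildly, the estimator loses a proportionally small amount of efficiency.

## Appendix A. Auxiliary Results on the Spectrum

For $s>0$, define
$$T(s)=\sum_j\min\{\lambda_j,s\}=\int_0^sN(u)\,du,\qquad m(s)=\frac{T(s)}s,\qquad F_s=\min\{I,s\Sigma^{-1}\}.$$
The function $T$ is concave, and $m$ decreases continuously from $\infty$ to $0$. Put $\beta=\nu/(1+\nu)\in[0,1]$ and $\Lambda_x(s)=s\,x^\top(\Sigma_1+s)^{-1}x$.

**Lemma A.1.**

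*(a) $|x^\top F_sx-T(s)|\le\Xi(x)\,T(s)\min\{1,m(s)^{-\eta}\}$.*

*(b) $\limsup_{s\to0}sN(s)/T(s)=\beta$. This is a limit if $k/r_k$ converges.*

*(c) If $b>\beta$, then $T(s)/T(t)\le(s/t)^b$ for all sufficiently small $t$ and all $s\ge t$.*

*(d) Almost surely, $x_1,\dots,x_n$ are linearly independent.*

*(e) If $\beta\le1/4$, then as $s\to0$,*
$$\Big|\frac{\Lambda_x(s)}{T(s)}-1\Big|+\frac{s\Lambda_x'(s)}{T(s)}\le C\beta+o(1)(1+\Xi(x)).$$

*Proof.* (a) We have $x^\top F_sx=\int_0^s\sum_{j\le N(u)}z_j^2\,du$, so the error is at most $\Xi\int_0^sN^{1-\eta}$. Use $N^{1-\eta}\le N$ for one bound and Jensen's inequality for the other.

(b) For $k=N(s)\ge1$,
$$\frac k{k+r_k}\le\frac{sN(s)}{T(s)}\le\frac{k\lambda_k}{T(\lambda_k)}=\frac k{k-1+r_{k-1}}.$$
For any $k$, the limit of $sN(s)/T(s)$ as $s\uparrow\lambda_k$ is at least $k\lambda_k/T(\lambda_k)$. Both claims follow.

(c) The ratio in (b) is $d\log T/d\log s$. Hence the claim holds with any exponent $b'\in(\beta,b)$ for $s$ below some $s_0$. For $s>s_0$ and small $t$,
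$$\frac{T(s)}{T(t)}\le\frac{\operatorname{tr}\Sigma}{T(s_0)}\Big(\frac{s_0}t\Big)^{b'}\le\Big(\frac{s_0}t\Big)^b.$$

(d) Let $t\to0$ in the matrix $(x_i^\top F_tx_l/T(t))_{i,l}$. By (a), its diagonal entries tend to $1$. Its other entries have second moment at most $Ct/T(t)\to0$. So it tends to the identity in probability, whereas it is singular whenever the $x_i$ are linearly dependent.

(e) Since $\varphi\Sigma\preceq\Sigma_1\preceq\Sigma/\varphi$, the number $\Lambda_x(s)$ lies between the values at $s'=\varphi s$ and $s'=s/\varphi$ of
$$s'x^\top(\Sigma+s')^{-1}x=\int_0^\infty x^\top F_{s'u}x\,\frac{2\,du}{(1+u)^3}.$$
By (a), (c) and dominated convergence, replacing $x^\top F_{s'u}x$ by $T(s'u)$ costs $o(1)\Xi T(s)$. For $b\in(\beta,1/2)$ and small $s$, (c) gives $|T(s'u)/T(s)-1|\le|(s'u/s)^b-1|$. The integral of this bound is at most $Cb$. Letting $b\downarrow\beta$ bounds the first term.

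For the second term, use
$$s\Lambda_x'(s)=s\,x^\top\Sigma_1(\Sigma_1+s)^{-2}x\le2\big(\Lambda_x(2s)-\Lambda_x(s)\big)$$
and $T(2s)/T(s)\le1+C\beta+o(1)$. ∎

## Appendix B. Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* Write $k=k_n^*$ and $t_k=\sum_{j>k}\lambda_j$. Suppose $\nu=0$, and let $l=\lceil\epsilon n\rceil$. Then $r_l/n\to\infty$, so $k\le l$ for large $n$. Splitting $\sum_{j>k}\lambda_j^2$ at $l$ gives
$$n/R_k\le nl/r_k^2+n/r_l\le\epsilon/b_0^2+o(1).$$
As $\epsilon$ is arbitrary, (1) follows.

Conversely, under (1), the Cauchy–Schwarz inequality gives $\sum_{k<j\le n}\lambda_j\le t_k\sqrt{n/R_k}=o(t_k)$. Since $k=o(n)$, we get $n\lambda_{n+1}=o(t_k)$ and $t_n\sim t_k$. Hence $n/r_n\to0$. ∎

*Proof of Lemma 4.3.* Let $\Pi_a^\perp$ be the projection on $\ker X_a$. The identity holds with
$$B_n=-n^{-1/2}\sum_a(2a-1)\,\theta_a^{*\top}\Pi_a^\perp\sum_ix_i.$$
As in Kallus (2020), we compare with the true inverse propensity weights. We have $\Pi_a^\perp\sum_ix_i=\Pi_a^\perp\xi$, where $\xi=\sum_i(1-D_{a,i}/e_a(x_i))x_i$. Its summands are centered, and they have all moments because $\|x\|^2\le(1+\Xi)\operatorname{tr}\Sigma$.

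Let $P_k$ project on $v_1,\dots,v_k$. For a unit vector $f\in\ker X_a$,
$$\varphi\lambda_k\|P_kf\|^2\le f^\top\Sigma_af\le\|\Sigma_a-X_a^\top X_a/n\|.$$
By the law of large numbers, $\|\Pi_a^\perp P_k\|\to0$ almost surely. Moreover,
$$\|\Pi_a^\perp\xi\|\le\|\Pi_a^\perp P_k\|\,\|\xi\|+\|(I-P_k)\xi\|,$$
with $\mathbb E\|\xi\|^4=O(n^2)$ and $\mathbb E\|(I-P_k)\xi\|^2\le Cn\sum_{j>k}\lambda_j$. Letting $n\to\infty$ and then $k\to\infty$ gives $\mathbb E\|\Pi_a^\perp\xi\|^2=o(n)$. Thus $\mathbb EB_n^2\to0$.

For the second claim, $(n^{-1/2}\sum_i\Phi_i)^2$ is uniformly integrable, so only the cross term needs attention. Up to $o(1)$, it is twice the sum over $a$ of
$$\mathbb E\Big[\mathbf 1_{\mathcal G_n}\frac1n\sum_i\big(\hat\gamma_{a,i}-D_{a,i}\alpha_a(x_i)\big)\alpha_a(x_i)\sigma_a^2(x_i)\Big].$$
In both cases, $\alpha_a\sigma_a^2$ is an $L^2$ limit of linear functions. Since $\mathbb E[\Delta_{a,n}\mathbf 1_{\mathcal G_n}]\le\mathcal L_n/\underline\sigma^2$ is bounded, we may replace $\alpha_a\sigma_a^2$ by some $x^\top\theta$, with arbitrarily small error. The average then equals
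$$n^{-1}\theta^\top\Big(\sum_i(1-D_{a,i}\alpha_a(x_i))x_i-\Pi_a^\perp\xi\Big),$$
which tends to $0$ in $L^1$. ∎

## Appendix C. Comparison with a Band-Limited Ridge Estimator

For kernel features, nearly coincident points can keep the tail Gram matrix far from a multiple of the identity. We therefore avoid operator norm approximations and follow the weights for one target vector.

Assume $\nu\le\bar\nu$. Fix $b$, depending only on $\bar\nu$, with $\bar\nu/(1+\bar\nu)<b<1/4$. Put $\delta=1/4-b$. Define $\kappa=\kappa_n$ by $m(\kappa)=n$, and let $\rho=T(\kappa)=n\kappa$. Lemma A.1(c) gives $\kappa\ge n^{-2}$ for large $n$. For $M\in\{4,16,64,\dots\}$, set
$$s=\kappa\sqrt M,\quad t=\kappa/M,\quad A=F_s-F_t,\quad\lambda=T(t),\quad h=2\rho M^{b/2}.$$

For large $n$, all $M$, and all $x$ with $\Xi(x)\le\bar\Xi_n$,
$$\rho M^{-b}\le\lambda\le\rho,\qquad\max\{T(s),x^\top F_sx\}\le h,\qquad|x^\top F_tx-\lambda|\le\epsilon_nM^{-\eta/2}\lambda,\tag{3}$$
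where $\epsilon_n=\bar\Xi_nn^{-\eta}\to0$. The first bound is Lemma A.1(c). The third follows from part (a) and $m(t)\ge n\sqrt M$. For the second, take $0<\epsilon<\min\{\eta,b-\beta\}$. Then $T(s)\le\rho M^{(b-\epsilon)/2}$. Since $m(s)\ge n/\sqrt M$, the relative error in part (a) is at most $\bar\Xi_n(\sqrt M/n)^\epsilon\le M^{\epsilon/2}$.

Condition on the treatments, on the control covariates, and on $\mathcal G_n$. In this appendix, $\mathbb E$ denotes the resulting expectation. The treated covariates $u_1,\dots,u_{n_1}$ are then i.i.d. and satisfy (3), and $\varphi n/2\le n_1\le n$. Their second moment $\Gamma$ obeys
$$\Gamma\preceq C\Sigma,\qquad\Sigma+\kappa\preceq\Gamma/\varphi+2\kappa,\tag{4}$$
because $\mathbb E_\mu[\|x\|^2;\Xi>\bar\Xi_n]=O(n^{-5})\le\kappa$. Let $U$ have rows $u_i^\top$, and define
$$\gamma_M(w)=(UAU^\top+\lambda)^{-1}UAw,\qquad\gamma_\infty(w)=(UU^\top)^{-1}Uw.$$
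Write $\|f\|_\kappa=\|f\|_{\Sigma+\kappa}$, and let $\|w\|_*=\|w\|_{(\Sigma+\kappa)^{-1}}$ be the dual norm.

**Proposition C.1.** *For large $n$, uniformly in $M$, in the conditioning, and in fixed $w\in\mathbb H$,*
$$\mathbb E\|\gamma_\infty(w)\|^2\le\frac{C\|w\|_*^2}n,\qquad\mathbb E\|\gamma_\infty(w)-\gamma_M(w)\|^2\le\big(CM^{-2\delta}+o(1)\big)\frac{\|w\|_*^2}n.$$

*Proof.* Scale $w$ so that $\|w\|_*=n$. Put $g_M=(1+\mathbb E\|\gamma_M(w)\|^2/n_1)^{1/2}$, which is finite.

**Step 1: deleting observations.** The vector $\gamma=\gamma_M(w)$ minimizes $\|w-U^\top\gamma\|_A^2+\lambda\|\gamma\|^2$. Let $\mathcal E$ be the minimum, and set
$$\zeta=w-U^\top\gamma,\qquad f=A\zeta,\qquad W=A-AU^\top(UAU^\top+\lambda)^{-1}UA.$$
Then $0\preceq W\preceq A\preceq I$, and
$$f=Ww,\qquad Uf=\lambda\gamma,\qquad\|f\|^2\le\|\zeta\|_A^2\le\mathcal E=w^\top f\le n\|f\|_\kappa.\tag{5}$$

A superscript $J$ denotes the same objects after the rows in an index set $J$ are deleted. They also satisfy (5), and $\mathcal E^J$ increases with $J$. The coordinates of $\gamma$ outside $J$ solve the reduced problem with target $w-U_J^\top\gamma_J$. This gives the first identity below, and (5) gives the other two:
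$$\begin{gathered}f=f^J-W^JU_J^\top\gamma_J,\qquad U_Jf^J=(\lambda+U_JW^JU_J^\top)\gamma_J,\\ \mathcal E^J-\mathcal E=\gamma_J^\top U_Jf^J\le\|U_Jf^J\|^2/\lambda.\end{gathered}\tag{6}$$

**Step 2: a preliminary bound.** By (3) and (6), $|u_1^\top f^{\{1\}}|\le2h|\gamma_1|$. Since $f^{\{1\}}$ is independent of $u_1$, exchangeability gives $\mathbb E\|f^{\{1\}}\|_\Gamma^2\le4h^2g_M^2$. By (5), $\kappa\|f^{\{1\}}\|^2\le\rho\|f^{\{1\}}\|_\kappa$. Thus (4) yields
$$\mathbb E\|f^{\{1\}}\|_\kappa^2\le Ch^2g_M^2+2\rho\,\mathbb E\|f^{\{1\}}\|_\kappa,$$
so the left side is at most $Ch^2g_M^2$.

Next, $\|(\Sigma+\kappa)A\|\le T(s)+\kappa\le2h$ and $\|u_i\|_A^2\le h$. Hence (6) gives $\|f^J-f\|_\kappa\le\sqrt2h\sum_{i\in J}|\gamma_i|$. It follows that
$$\mathbb E\|f^J\|_\kappa^2\le Ch^2g_M^2,\qquad\mathbb E\,\mathcal E^J\le Cnhg_M\qquad(|J|\le2).\tag{7}$$
Since $\lambda\|\gamma\|^2\le\mathcal E$, we also get
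$$g_M\le Ch/\lambda\le CM^{3b/2}.\tag{8}$$

**Step 3: raising the upper edge of the band.** Let $B=F_{2s}-F_s$. Let $\tilde\gamma$ be the weights for the operator $A+B$ and the same penalty $\lambda$. By (5),
$$\big(U(A+B)U^\top+\lambda\big)(\tilde\gamma-\gamma)=UB\zeta.$$
Taking the inner product with $\tilde\gamma-\gamma$ and completing the square gives $\lambda\|\tilde\gamma-\gamma\|^2\le\|\zeta\|_B^2/4$.

The operator $B$ vanishes on eigenvectors with $\lambda_j\le s$. On the others, $B\le s/\lambda_j$ and $A\ge s/(2\lambda_j)$. So $B\preceq4A\Sigma A/s$, and $\|\zeta\|_B^2\le4\|f\|_\Sigma^2/s$. By (3) and (7),
$$\frac{\mathbb E\|\tilde\gamma-\gamma_M(w)\|^2}{n_1}\le\frac{Ch^2g_M^2}{\lambda ns}\le CM^{2b-1/2}g_M^2.\tag{9}$$

**Step 4: lowering the lower edge.** In this step, $t,A,\lambda,h,\gamma,\zeta,f,W,\mathcal E$ refer to level $4M$, and $g=g_{4M}$. Let $B=F_{4t}-F_t$. The vector $\tilde\gamma$ of Step 3 corresponds to the operator $A-B$ and the penalty $\tilde\lambda=T(4t)\in[\lambda,4\lambda]$. By (5),
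$$\big(U(A-B)U^\top+\tilde\lambda\big)(\gamma-\tilde\gamma)=UB\zeta+(\tilde\lambda-\lambda)\gamma.\tag{10}$$

Let $\ell=(\ell_l)_{l\ge2}$ be the weights for the target $u_1$ when row $1$ is deleted. By Step 1,
$$\zeta=\zeta^{\{1\}}-\gamma_1u_1+\gamma_1\sum_{l\ge2}\ell_lu_l.$$
So the first coordinate of the right side of (10) is $H_1+H_2+H_3$, where
$$H_1=u_1^\top B\zeta^{\{1\}},\qquad H_2=\gamma_1(\tilde\lambda-\lambda-u_1^\top Bu_1),\qquad H_3=\gamma_1\sum_{l\ge2}\ell_l\,u_1^\top Bu_l.$$

We have $B\Gamma B\preceq CtB\preceq CtA$. Independence and (7) then give $\mathbb EH_1^2\le Ctnhg$. By (3), $\mathbb EH_2^2\le C\epsilon_n^2M^{-\eta}\lambda^2g^2$.

The term $H_3$ carries the effect of nearly coincident points, and we control it by deleting a second observation. The minimum for the target $u_1$ is $u_1^\top W^{\{1\}}u_1$, which is at least $\lambda\|\ell\|^2$. Hence, for every $l\ge2$, (6) gives
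$$\lambda\gamma_1^2\|\ell\|^2\le\mathcal E^{\{1\}}-\mathcal E\le\mathcal E^{\{1,l\}}-\mathcal E\le\frac{(u_1^\top f^{\{1,l\}})^2+(u_l^\top f^{\{1,l\}})^2}\lambda.$$
Now $H_3^2\le\gamma_1^2\|\ell\|^2\sum_l(u_1^\top Bu_l)^2$. Apply the last display to the $l$-th summand, using that same $l$. Since $u_1$, $u_l$ and $f^{\{1,l\}}$ are independent,
$$\mathbb EH_3^2\le\frac{2n}{\lambda^2}\,\mathbb E\big[(u_1^\top f^{\{1,2\}})^2\,u_1^\top B\Gamma Bu_1\big]\le\frac{Cnt\,h^2g^2}{\lambda}.$$
The last inequality uses $u_1^\top Bu_1\le C\lambda$, (4) and (7).

The matrix in (10) is at least $\lambda$, and $nt=\rho/(4M)$. Combining the three bounds with (3) gives
$$\frac{\mathbb E\|\gamma_{4M}(w)-\tilde\gamma\|^2}{n_1}\le C\big(M^{4b-1}+\epsilon_n^2M^{-\eta}\big)g_{4M}^2.\tag{11}$$

**Step 5: summing over bands.** By (9) and (11),
$$\Big(\frac{\mathbb E\|\gamma_{4M}(w)-\gamma_M(w)\|^2}{n_1}\Big)^{1/2}\le c_M(g_M+g_{4M}),\qquad c_M=C\big(M^{-\delta}+\epsilon_nM^{-\eta/2}\big).$$
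For large $n$, we have $\sum_Mc_M\le C$, and $c_M\le1/2$ once $M$ exceeds a constant. For such $M$,
$$g_{4M}\le g_M\,\frac{1+c_M}{1-c_M}.$$
Together with (8), this gives $\sup_Mg_M\le C$. The increments from level $M$ onward therefore sum to at most $CM^{-\delta}+o(1)$.

As $M\to\infty$, $A\to I$ strongly and $\lambda\to0$. By Lemma A.1(d), $\gamma_M(w)\to\gamma_\infty(w)$ almost surely. Fatou's lemma completes the proof. ∎

## Appendix D. Proof of Theorem 4.4

We treat $a=1$; the other group is symmetric. Write $D=D_1$, $X=X_1$, $S=X^\top X$ and $\boldsymbol\alpha=(D_i\alpha_1(x_i))_{i\le n}$. Expectations are again unconditional, and $u_i=D_ix_i$ for all $i\le n$. Extend $\gamma_M$ and $\gamma_\infty$ by zeros, so that $\gamma_M(w)=(XAX^\top+\lambda)^{-1}XAw$. For a random vector $Y\in\mathbb R^n$, put
$$[Y]=\big(\mathbb E[\|Y\|^2\mathbf 1_{\mathcal G_n}]/n\big)^{1/2}.$$

Fix $M$ and $\epsilon\in(0,1)$, and let $\omega=M^{3\beta/2}-1$. By Lemma A.1(a) and (c),
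$$\rho/\lambda\le1+\omega+o(1),\qquad x^\top Ax/\lambda\le\omega+o(1)\quad\text{if }\Xi(x)\le\bar\Xi_n.\tag{12}$$
For every $x$, we have $x^\top Ax/\lambda=O(1+\Xi(x))$.

Let $P$ project on the eigenvectors with $\lambda_j>s$. For any bounded operator $\mathcal U$ with domain $\mathbb H$, we have $\|(\mathcal UA\mathcal U^\top+\lambda)^{-1}\mathcal UA^{1/2}\|\le\lambda^{-1/2}$. On the range of $P$, $A=(s-t)\Sigma^{-1}$. Consequently,
$$\begin{gathered}\|\gamma_M(v)\|^2\le\|v\|_A^2/\lambda,\\ \|(\mathcal UA\mathcal U^\top+\lambda)^{-1}\mathcal Uv\|\le\sqrt{\frac2{\lambda s}}\,\|v\|_\Sigma+\frac{\|\mathcal U(I-P)v\|}\lambda.\end{gathered}\tag{13}$$

### D.1 Reduction to a Centered Sum

Choose $\vartheta\in\mathbb H$ with $\mathbb E[D(\alpha_1(x)-x^\top\vartheta)^2]\le\epsilon^2$. Set
$$g=1-Dx^\top\vartheta,\qquad\bar x=\mathbb E[gx],\qquad\xi_i=g_ix_i-\bar x,\qquad\xi=\sum_i\xi_i.$$
The variable $g$ has all moments, and $\mathbb Eg^2=\chi_1+O(\epsilon)\le C$. Since $\bar x=\mathbb E[D(\alpha_1-x^\top\vartheta)x]$, we have $\|\bar x\|_*\le C\epsilon$. Hence $\|\bar x\|_A^2/\lambda\le C(s+\kappa)/\lambda\to0$.

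Let $w=\sum_i(1-D_i)x_i-n\bar x$ and $\vartheta'=\vartheta-\theta_\circ$. Because $\sum_iD_ix_i=S\theta_\circ$,
$$w=S\vartheta'+\xi,\qquad\hat\gamma_1=X\theta_\circ+\gamma_\infty(w)+\gamma_\infty(n\bar x).$$
The vector $w$ is fixed under the conditioning of Appendix C. Since $\mathbb E\|x\|_*^2\le Cm(\kappa)=Cn$,
$$\mathbb E\|w\|_*^2\le\|\mathbb Ew\|_*^2+n\,\mathbb E\|x\|_*^2\le Cn^2.$$

Moreover, $\gamma_M(S\vartheta')-X\vartheta'=-\lambda(XAX^\top+\lambda)^{-1}X\vartheta'$. We have $\|\vartheta'\|_\Sigma\le C$ and $\|(I-P)\vartheta'\|_\Sigma\to0$. By (13), the $[\cdot]$-norm of this difference is at most $CM^{-1/4}+o(1)$. Applying Proposition C.1 to $w$ and to $n\bar x$ now gives
$$[\hat\gamma_1-\boldsymbol\alpha-\gamma_M(\xi)]\le C(\epsilon+M^{-\delta})+o(1).\tag{14}$$

### D.2 Linearization

Let $G=A^{1/2}(nA^{1/2}\Sigma_1A^{1/2}+\lambda)^{-1}A^{1/2}$. Then $nG\Sigma_1G\preceq G\preceq A/\lambda$. The resolvent identity gives
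$$\gamma_M(\xi)=XG\xi-\gamma_M\big((S-n\Sigma_1)G\xi\big).$$
Define
$$Y_i=\sum_{l\ne i}u_i^\top G\xi_l,\qquad Y_i^\circ=u_i^\top G\xi_i,\qquad\Omega=\sum_{i\ne l}(u_iu_i^\top-\Sigma_1)G\xi_l.$$
Then $XG\xi=Y+Y^\circ$ and $(S-n\Sigma_1)G\xi=\Omega+X^\top Y^\circ-\Sigma_1G\xi$. Also $\|\gamma_M(X^\top Y^\circ)\|\le\|Y^\circ\|$. By (13),
$$\|\gamma_M(\xi)-Y\|\le2\|Y^\circ\|+\lambda^{-1/2}\big(\|\Omega\|_A+\|\Sigma_1G\xi\|_A\big).$$

Since $|u_i^\top G\xi_l|\le\|u_i\|_A\|\xi_l\|_A/\lambda$, every moment of these variables is bounded in $n$. The events $\{\Xi(x_i)>\bar\Xi_n\}$ and $\mathcal G_n^c$ therefore contribute $o(1)$ to each of the following expectations. By (12), $\mathbb E(Y_1^\circ)^2\le C\omega^2+o(1)$, and
$$[Y]^2=\mathbb EY_1^2+o(1)=\mathbb E\big[g^2\,n\|Gx\|_{\Sigma_1}^2\big]+o(1)\le C\omega+o(1).\tag{15}$$

Each summand of $\Omega$ is centered in both of its arguments. Thus
$$\frac{\mathbb E\|\Omega\|_A^2}{n\lambda}\le2(n-1)\,\mathbb E\Big[\frac{\|u_1\|_A^2}\lambda(u_1^\top G\xi_2)^2\Big]\le2\omega\,\mathbb EY_1^2+o(1)\le C\omega^2+o(1).$$
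Finally, $\mathbb E\|\Sigma_1G\xi\|_A^2\le Cs\,\mathbb E\|G\xi\|_{\Sigma_1}^2=O(s)=o(n\lambda)$. We conclude that
$$[\gamma_M(\xi)-Y]\le C\omega+o(1).\tag{16}$$

### D.3 Removing the Band from the Leading Term

Let $\mathcal U=(n\Sigma_1)^{1/2}$ and $x^\circ=(n\Sigma_1+\rho)^{-1}x$. Direct computation gives
$$\|\mathcal Ux^\circ\|^2=\frac{\kappa\Lambda_x'(\kappa)}\rho,\qquad\|\mathcal Ux^\circ\|^2+\rho\|x^\circ\|^2=\frac{\Lambda_x(\kappa)}\rho,$$
and
$$\mathcal UGx-\mathcal Ux^\circ=(\mathcal UA\mathcal U+\lambda)^{-1}\mathcal U(\rho A-\lambda)x^\circ.$$
We have $\|\rho A-\lambda\|\le\rho$. On the range of $I-P$, this operator equals $\rho-\lambda-\rho F_t$. Also $\|F_tx^\circ\|_\Sigma\le\sqrt t\,\|x^\circ\|$. By (3), (12) and (13),
$$\|\mathcal UGx-\mathcal Ux^\circ\|\le C\big(M^{b/2-1/4}+\omega+M^{b-1/2}+o(1)\big)\big(\Lambda_x(\kappa)/\rho\big)^{1/2}.$$

Define $\bar\Lambda(u)=\mathbb E[g^2\Lambda_x(u)]$ and $\Psi(u)=u\bar\Lambda'(u)/T(u)$. Lemma A.1(e) gives $\bar\Lambda(\kappa)/\rho\le C+o(1)$ and $\Psi(\kappa)\le C\beta+o(1)$. Combining the last display with (14)–(16),
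$$\Big|\,[\hat\gamma_1-\boldsymbol\alpha]-\sqrt{\Psi(\kappa_n)}\,\Big|\le C(\epsilon+M^{-\delta}+\omega)+o(1).$$

### D.4 Final Step

Note that $[\hat\gamma_1-\boldsymbol\alpha]^2=\mathbb E[\Delta_{1,n}\mathbf 1_{\mathcal G_n}]$. If $\beta=0$, then $\omega=0$. Letting $n\to\infty$, and then $M\to\infty$ and $\epsilon\to0$, shows that this expectation tends to $0$.

If $\beta>0$, take $\epsilon=\beta$ and the smallest $M$ with $M^{-\delta}\le\beta$. Then $\omega\le C\beta\log(1/\beta)$, so
$$\big|\mathbb E[\Delta_{1,n}\mathbf 1_{\mathcal G_n}]-\Psi(\kappa_n)\big|\le C\beta^{3/2}\log(1/\beta)+o(1).\tag{17}$$
In both cases the upper limit of the expectation is at most $C\nu$. By Lemma 4.3,
$$\mathcal L_n\le\bar\sigma^2\sum_a\mathbb E[\Delta_{a,n}\mathbf 1_{\mathcal G_n}]+o(1).$$
This proves the first part of the theorem.

Now suppose $k/r_k\to\nu>0$. Then $uN(u)/T(u)\to\beta$, which implies
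$$\log(\kappa_l/\kappa_{l+1})=\frac{1+o(1)}{(1-\beta)\,l}.$$
Near $0$, the function $\Psi$ is bounded. It is also Lipschitz in $\log u$, because the logarithms of $u\bar\Lambda'(u)$ and $T(u)$ are $1$-Lipschitz in $\log u$. Hence, up to $o(1)$, the average $(\log n)^{-1}\sum_{l=n}^{n^2}\Psi(\kappa_l)/l$ equals the mean of $\Psi$ over $\log u\in[\log\kappa_{n^2},\log\kappa_n]$. Write
$$\Psi=\frac{d}{d\log u}\Big(\frac{\bar\Lambda}T\Big)+\frac{\bar\Lambda}T\cdot\frac{uN(u)}{T(u)}.$$
The mean of the first term tends to $0$, since $\bar\Lambda/T$ is bounded and the length of the interval diverges. By Lemma A.1(e), the second term equals $\beta\chi_1+O(\beta^2)+o(1)$.

With constant variances, Lemma 4.3 gives $\mathcal L_n=\sum_a\sigma_a^2\,\mathbb E[\Delta_{a,n}\mathbf 1_{\mathcal G_n}]+o(1)$. Together with (17) and $\beta=\nu+O(\nu^2)$, this proves (2). ∎

## Appendix E. Proof of Theorem 4.5

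The idea is that, when $\beta>0$, the interpolator reproduces a positive fraction of $n$ directions. Each control unit then moves the weights by a non-negligible amount.

By Lemma A.1(b), there is a sequence $s\to0$ along which $k:=N(s)\ge\beta m(s)/2$. Also $N(u)\le2\beta m(u)$ for all small $u$. We use a small constant $\epsilon$ and then a large constant $K$, both depending only on $\varphi$. Let $n=\lceil Km(s)\rceil$. Then $k\to\infty$ and $k/n\ge c\beta$.

Condition on treatments for which both groups have at least $\varphi n/2$ units; such treatments have probability tending to $1$. Within each group, the covariates are i.i.d. with $\mu$-density in $[\varphi,\varphi^{-2}]$. Let $U$ be the treated design, $\Gamma$ its population second moment, and $\hat\Gamma=U^\top U/n_1$. Put $\Pi=U^\dagger U$, $\Pi^\perp=I-\Pi$ and $L(x)=(U^\dagger)^\top x$.

**Step 1: few leading directions are missed.** Let $\mathcal W\subset\ker U$ be spanned by the eigenvectors of $\Pi^\perp\Sigma\Pi^\perp$ with eigenvalue above $\epsilon^2s$. Put $s'=\varphi^3\epsilon^2s/4$, and let $P'$ project on the $v_j$ with $\lambda_j>s'$.

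Take $f\in\mathcal W$ with $\|f\|_\Sigma=1$. Then $\|f\|^2\le1/(\epsilon^2s)$, so
$$\|(I-P')f\|_\Gamma^2\le\varphi/4\le\|f\|_\Gamma^2/4.$$
Since $\hat\Gamma f=0$,
$$f^\top P'(\Gamma-\hat\Gamma)f\ge\|f\|_\Gamma^2/2\ge\varphi/2.$$
Let $\Theta=\Sigma^{-1/2}P'(\Gamma-\hat\Gamma)F_{s'}^{1/2}$. The left side equals $(\Sigma^{1/2}f)^\top\Theta F_{s'}^{-1/2}f$, and $\|F_{s'}^{-1/2}f\|^2\le2/s'$. Hence $\|\Theta^\top\Sigma^{1/2}f\|^2\ge\varphi^2s'/8$. Summing over a $\Sigma$-orthonormal basis of $\mathcal W$ gives $\dim\mathcal W\le C\|\Theta\|_{\rm HS}^2/s'$.

The operator $\Theta$ is an average of centered i.i.d. terms. By Assumption 2.4 and Lemma A.1(a), for small $s$,
$$\mathbb E\|\Theta\|_{\rm HS}^2\le\frac Cn\,\mathbb E_\mu\Big[\sum_{j\le N(s')}z_j^2\cdot x^\top F_{s'}x\Big]\le\frac{CN(s')T(s')}n.$$
Therefore $\mathbb E\dim\mathcal W\le C\beta m(s')^2/n\le C\epsilon^{-4}k/K$. Choose $K$ so that $\dim\mathcal W\le\epsilon k$ with probability at least $3/4$. By Assumption 2.4, with probability tending to $1$,
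$$\sum_{i:d_i=1}\sum_{j\le k}z_j(x_i)^2\le2nk.$$
Fix a treated sample with both properties.

**Step 2: a control unit moves the weights.** The vectors in $\operatorname{span}(v_1,\dots,v_k)$ that are orthogonal to $\mathcal W$ form a space of dimension $k'\ge(1-\epsilon)k$. Let $f_1,\dots,f_{k'}$ be a $\Sigma$-orthonormal basis of it. Since $\lambda_k>s$,
$$\|\Pi^\perp f_l\|_\Sigma^2\le\epsilon^2s\|f_l\|^2\le\epsilon^2.$$
Define $f_x=k^{-1}\sum_l(x^\top f_l)f_l$. For independent control covariates $x$ and $x'$, comparison with $\mu$ gives
$$\mathbb E|x^\top f_x-1|\le C\epsilon+o(1),\qquad\mathbb E|x^\top\Pi^\perp f_x|\le C\epsilon,$$
$$\mathbb E(x'^\top\Pi f_x)^2\le C/k,\qquad\mathbb E\|Uf_x\|^2\le Cn/k.$$
For the first bound, $k^{-1}\sum_{j\le k}z_j^2-x^\top f_x$ is nonnegative with $\mu$-mean at most $\epsilon$, and Assumption 2.4 applies. The second is the Cauchy–Schwarz inequality. The last two use the orthonormality of the $x^\top f_l$ under $\mu$.

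Now $(L(x)-L(x'))^\top Uf_x=(x-x')^\top\Pi f_x$. Fix $\epsilon$ small. By Markov's inequality, with probability at least $1/2$, this quantity is at least $1/2$ and $\|Uf_x\|^2\le Cn/k$. On that event,
$$\|L(x)-L(x')\|^2\ge ck/n\ge c\beta.$$

**Step 3: symmetrization.** On the treated coordinates, $\hat\gamma_1=\sum_{i=1}^nL(x_i)$. Replace the control covariates by independent copies, giving $\hat\gamma_1'$ and $\Delta_{1,n}'$. The difference $\hat\gamma_1-\hat\gamma_1'$ is a sum of at least $\varphi n/2$ independent symmetric vectors $b_i=L(x_i)-L(x_i')$. By Step 2, $\sum_i\|b_i\|^2\ge c\beta n$ with probability tending to $1$.

Insert independent random signs and condition on the $b_i$. The variable $\|\sum_i\pm b_i\|^2$ has mean $\sum_i\|b_i\|^2$, and its second moment is at most three times the squared mean. The Paley–Zygmund inequality gives
$$\mathbb P\big(\|\hat\gamma_1-\hat\gamma_1'\|^2\ge c\beta n\big)\ge c.$$
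Since $\|\hat\gamma_1-\hat\gamma_1'\|^2\le2n(\Delta_{1,n}+\Delta_{1,n}')$, and the two terms have the same law, $\mathbb P(\Delta_{1,n}\ge c\beta)\ge c$.

**Step 4: from the weights to the estimator.** Condition on $(x_i,d_i)_{i\le n}$. By Lemma 4.3, $Z_n$ is a constant plus a sum of independent centered variables. By Assumption 2.2, its conditional second moment is at least $\underline\sigma^2\Delta_{1,n}$. Its conditional fourth moment is at most $C$ times the square of its conditional second moment. The Paley–Zygmund inequality gives $\mathbb P(Z_n^2\ge c\beta)\ge c$.

Finally, $\beta\ge\min\{\nu,1\}/2$ and $\mathbb P(\mathcal G_n)\to1$, which proves the theorem. ∎
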